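# Pseudo-transient continuation without linear stability: convergence in three dimensions and failure in four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Kelley and Keyes for pseudo-transient continuation (Ψtc) assumes that the steady state attracts a neighborhood of the initial iterate, has a nonsingular Jacobian, and is linearly stable. We determine how far the last assumption can be weakened, for exact linear solves and switched evolution relaxation (SER) with a small initial timestep $\delta_0$. It can be deleted if the Jacobian has at most one pair of imaginary eigenvalues, and hence always in dimension at most three. It cannot be deleted in dimension four. We give a globally asymptotically stable cubic system for which SER, from almost every initial iterate and for all sufficiently small $\delta_0$, stalls at a distance of order $\delta_0^{1/3}$ from the steady state. Polynomial counterexamples exist for every nonsingular, Lyapunov stable linear part with two or more imaginary pairs. Convergence is restored, for any number of pairs, if the system is smooth, has no resonance of order at most four, and has an asymptotically stable cubic normal form.

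**Key words.** pseudo-transient continuation, steady state solutions, nonlinear stability, numerical dissipation, resonance

**AMS subject classifications.** 65H10, 65L20, 34D20

## 1. Introduction.

Pseudo-transient continuation solves $F(x)=0$ by following the flow of $x'=-F(x)$ with timesteps that grow as the residual falls. Kelley and Keyes [7] split its analysis into three phases. Small timesteps first bring the iterates near the steady state. The timestep then grows, and a Newton-like phase finishes the computation. The middle phase rests on a linear stability assumption.

It is natural to expect that this assumption is technical. The flow already leads to the steady state, and the underlying implicit Euler scheme damps every neutral oscillation. We show that the expectation is right for one neutral oscillation and wrong for two.

### 1.1. The iteration.

Let $F:\mathbb R^d\to\mathbb R^d$, and let $\Phi_t$ be the flow of $x'=-F(x)$. A Ψtc step with timestep $\delta\in(0,\infty]$ takes $x$ to

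$$x_+=x-(\delta^{-1}I+F'(x))^{-1}F(x). \tag{1.1}$$

The iterate $x_{n+1}$ is obtained from $x_n$ with $\delta=\delta_n$. Residuals $F_n=F(x_n)$ are measured in an arbitrary fixed norm $\|\cdot\|$. This covers the scaling matrix $V$ of [7]: replace $F$ by $V^{-1}F$ and the norm by $\|V\cdot\|$.

We put the steady state at the origin, take $x_0\ne0$, and write $A=F'(0)$. Let $2m$ be the number of purely imaginary eigenvalues of $A$, counted with algebraic multiplicity.

### 1.2. Timestep rules.

The SER rule [15], in the form used in [7], is

$$\delta_n=\phi\big(\delta_{n-1}\|F_{n-1}\|/\|F_n\|\big),\qquad 
\phi(\xi)=\begin{cases}\xi,&\xi\le\xi_t,\\ \delta_{max},&\xi>\xi_t,\end{cases} \tag{1.2}$$

with fixed $\xi_t\in(0,\infty]$ and $\delta_{max}\in\{\xi_t,\infty\}$.

Our counterexamples apply to a wider class of rules. Fix $K,p\ge1$ and a finite $\bar\delta\in(0,\xi_t]$. We call the timesteps *residual limited* if, whenever $\delta_0,\dots,\delta_{n-1}<\bar\delta$,

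$$\min(\delta_n,\bar\delta)\le K\delta_k\max\{1,\|F_k\|/\|F_n\|\}^p\qquad\text{for all }k<n. \tag{1.3}$$

SER, its variants with the residual ratio raised to a positive power at most $p$, and constant timesteps are all residual limited.

### 1.3. The role of stability.

*Assumption* 1.1. $F'$ is locally Lipschitz continuous, $F(0)=0$, $A$ is nonsingular, and $\Phi_t(x)\to0$ as $t\to\infty$ for all $x$ in a neighborhood of $x_0$.

This follows from parts 1 and 2 of Assumption 2.1 of [7]. Part 3 of that assumption requires a $\beta>0$ such that

$$\|(I+\delta F'(x))^{-1}\|\le(1+\beta\delta)^{-1}\qquad\text{for all }\delta\ge0\text{ and all }x\text{ near }0, \tag{1.4}$$

which forces $m=0$. Our results for SER with small $\delta_0$ are as follows.

1. If $m\le1$, Assumption 1.1 alone gives convergence (Theorem 2.7). The first two phases take $O(\delta_0^{-2})$ steps, and the exponent is optimal.
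2. For any $m$, convergence also holds under an additional nonresonance and nondegeneracy condition, with the optimal count $O(\delta_0^{-4/3})$ (Theorem 2.7).
3. A globally asymptotically stable cubic system in $\mathbb R^4$ makes the iteration stall. Near the origin, the failure survives small changes of the nonlinear terms (Theorem 3.2).
4. Among nonsingular $A$ for which $x'=-Ax$ is Lyapunov stable, $m\le1$ is exactly the condition on $A$ that can replace (1.4) (Corollary 3.4).
5. Adding linear damping of small size $\beta$ to the cubic system restores linear stability, but SER still fails for $C\beta^{3/2}\le\delta_0\le c$. The exponent $3/2$ is sharp for this family (Theorem 3.5).

The extensions of [7] to differential-algebraic, nonsmooth, and constrained problems [2, 5, 8] retain linear stability hypotheses. The residual reduction analyses in [1, 4] use strict dissipativity of the linearization.

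For general asymptotically stable sets, Kloeden and Lorenz [11] showed that a one-step method has a nearby attracting set. This does not give convergence to the steady state. Karafyllis and Grüne [6] use Lyapunov functions to study timesteps that preserve asymptotic stability. Destabilization by damping is a familiar idea in mechanics [12]. In our examples the damping comes from the integrator, and it obstructs convergence even though it strictly stabilizes the linearization.

Throughout, $c$ and $C$ are positive constants independent of $n$ and $\delta_0$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. Convergence.

We begin near the steady state and work backward to the initial phase.

Call $A$ *marginally stable* if it is nonsingular, its eigenvalues have nonnegative real parts, and its imaginary eigenvalues are semisimple. In that case we use linear coordinates $x=(z,y)\in\mathbb C^m\times\mathbb R^{d-2m}$, with Euclidean norm $|\cdot|$, in which

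$$-A(z,y)=(i\omega_1z_1,\dots,i\omega_mz_m,-By),\qquad \omega_j>0,\qquad \langle y,By\rangle\ge b|y|^2,\quad b>0. \tag{2.1}$$

### 2.1. Near the steady state: A single step.

**Lemma 2.1.** *Let $F(0)=0$ and let $F'$ be locally Lipschitz continuous. As $(x,\delta)\to0$,*

$$x_+=\Phi_\delta(x)+\tfrac12\delta^2A^2x+o(\delta^2|x|). \tag{2.2}$$

*If $A$ is marginally stable and $\delta_1>0$, then, uniformly for $\delta\in[\delta_1,\infty]$,*

$$x_+=(I+\delta A)^{-1}x+O(|x|^2). \tag{2.3}$$

*Both formulas hold after a $C^1$ change of coordinates $T$ with $T(0)=0$ and $T'(0)=I$, with $o(|x|)$ as the remainder in* (2.3).

In the last statement, the step is computed in the original coordinates and then transformed. For $\delta=\infty$, we read $(I+\delta A)^{-1}$ as zero.

*Proof.* Expansion of (1.1) and of the flow gives

$$x_+=x-\delta F(x)+\delta^2A^2x+o(\delta^2|x|),\qquad 
\Phi_\delta(x)=x-\delta F(x)+\tfrac12\delta^2A^2x+o(\delta^2|x|).$$

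This proves (2.2). The matrices $(\delta^{-1}I+A)^{-1}$ are bounded for $\delta\ge\delta_1$, so (2.3) follows from

$$x_+=(\delta^{-1}I+F'(x))^{-1}\big(\delta^{-1}x+F'(x)x-F(x)\big). \tag{2.4}$$

Finally, $T(a)-T(a')=a-a'+o(|a-a'|)$ as $a,a'\to0$. Apply this to the pairs $(x_+,\Phi_\delta(x))$, $(x,0)$, and $(x_+,0)$. □

A short step therefore follows the flow and then shrinks each $z_j$ by approximately the factor $1-\delta^2\omega_j^2/2$.

### 2.2. Lyapunov functions: Midrange phase.

We use the center manifold and reduction theorems [10, 13]. Near an equilibrium, a $C^1$ vector field has a locally invariant $C^1$ manifold tangent to the center subspace. For a smooth field it can be chosen $C^k$, for any finite $k$. The flow is locally topologically equivalent to the product of the *reduced flow* on this manifold and the linear flow on the hyperbolic subspace.

**Lemma 2.2.** *Under Assumption* 1.1*, $A$ has no eigenvalue with negative real part. If $m\ge1$, the reduced flow has a nonconstant orbit converging to $0$.*

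*Proof.* Let $\mathcal N$ be a small closed ball about $0$. A small open ball about $x_0$ is the union of its relatively closed subsets $\{x:\Phi_t(x)\in\mathcal N\text{ for all }t\ge k\}$, $k\in\mathbb N$. By Baire's theorem, one of these has interior. Applying $\Phi_k$, we obtain a nonempty open set of points whose orbits stay in $\mathcal N$ and converge to $0$. The product flow can therefore have no unstable factor. If $m\ge1$, this open set contains a point with nonzero center component. □

For $m\ge2$ we will need the following condition.

*Assumption* 2.1. $F$ is $C^\infty$. The frequencies, listed with multiplicity, satisfy $\sum k_j\omega_j\ne0$ for all integer vectors with $0<\sum|k_j|\le4$. The reduced flow then has the Poincaré normal form

$$z_j'=z_j\Big(i\omega_j-\sum_kc_{jk}|z_k|^2\Big)+O(|z|^4), \tag{2.5}$$

and we require $0$ to be asymptotically stable for (2.5) with the remainder omitted.

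For the rest of this subsection, let Assumption 1.1 hold. Suppose also that either $m\le1$, in which case we set $\nu=0$, or Assumption 2.1 holds, in which case we may set $\nu=1$. In both cases $A$ is marginally stable, by Lemma 2.2.

Flatten the center manifold and, if $\nu=1$, put the reduced field $f_c$ in the form (2.5). This is a change of coordinates allowed by Lemma 2.1, and it gives

$$z'=f_c(z)+o(|y|),\qquad y'=-By+o(|y|)\qquad\text{as }x\to0. \tag{2.6}$$

We need a Lyapunov function that also decreases when the amplitudes $|z_j|$ are reduced. For $\nu=1$ the construction uses the ideas behind Molchanov's stability criterion [14, 9] and strictly semimonotone matrices [3]. We give the details because monotonicity and Lipschitz continuity are both needed.

**Lemma 2.3.** *Let Assumption* 2.1 *hold and put $H=(\operatorname{Re}c_{jk})$. For each nonempty $S\subset\{1,\dots,m\}$ there are weights $w^S_j>0$, $j\in S$, with sum $1$, such that $\sum_{j\in S}w_j^SH_{jk}>0$ for all $k\in S$.*

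*Proof.* Suppose not. By Ville's theorem of the alternative, there is a nonzero $a\ge0$ with $(Ha)_j\le0$ on the support of $a$. Choose such an $a$ with minimal support, and restrict $a$ and $H$ to that support.

If $Hv=0$ for some $v\ne0$, then $a+tv$ lies on the boundary of the nonnegative orthant for some real $t$. Minimality forces $a+tv=0$. Thus $Ha=0$, and the truncation of (2.5) has arbitrarily small orbits with constant nonzero amplitudes. This contradicts asymptotic stability.

Otherwise, solve $Hv=-\mathbf 1$. If $v$ had a negative entry, then $a+tv$ would lie on the boundary of the orthant for some $t>0$, with $H(a+tv)<0$. This contradicts minimality, so $v\ge0$. The truncated system then has solutions with $|z_j|^2=\lambda v_j$ and $\lambda'=2\lambda^2$, again a contradiction. □

**Lemma 2.4.** *Near $z=0$ there is a Lipschitz function $W\asymp|z|$ with the following properties.*

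1. *Its upper Dini derivative along the reduced flow is at most $-c\nu|z|^3$.*
2. *$W(Dz)\le W(z)-c(1-\max_jD_j)|z|$ for diagonal $D$ with entries $D_j\in[0,1]$.*
3. *$W(Rz)=W(z)+o(|z|)$, uniformly for diagonal unitary $R$.*

*Proof.* There is nothing to prove if $m=0$.

Let $m=1$ and $\nu=0$, and write $z=re^{i\alpha}$. Since $f_c$ is $C^1$ with linear part $i\omega_1z$, the angle increases along small orbits. Moreover $dr/d\alpha=g(r,\alpha)$, with $g=o(r)$ and $\partial_rg=o(1)$.

The return map $\Pi$ on the ray $\alpha=0$ is increasing, and $\Pi'(r)=1+o(1)$. By Lemma 2.2, $\Pi^n(r_1)\to0$ for some small $r_1>0$. Hence $\Pi(r)<r$ on $(0,r_1]$, because $\Pi(r)\ge r$ would imply $\Pi^n(r_1)\ge r$ for all $n$.

For $0\le\alpha\le2\pi$, let $r_0(r,\alpha)$ be the radius at angle $0$ of the orbit through $(r,\alpha)$. Define

$$W=\Big(1-\frac\alpha{2\pi}\Big)r_0+\frac\alpha{2\pi}\Pi(r_0).$$

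Then $W=r$ at both $\alpha=0$ and $\alpha=2\pi$, while $\partial_rW=1+o(1)$ and $\partial_\alpha W=O(r)$. So $W$ is Lipschitz, $W=r+o(r)$, and properties 2 and 3 hold. Along an orbit, $dW/d\alpha=(\Pi(r_0)-r_0)/(2\pi)<0$, which gives property 1.

Now let $\nu=1$. With the weights of Lemma 2.3, define

$$W(z)=\max_{S\ne\emptyset}\ \gamma_{|S|}\prod_{j\in S}|z_j|^{w_j^S}.$$

To specify the coefficients, let $w_*$ be the smallest weight, and let $\theta\in(0,1)$ be fixed below. Put

$$\gamma_1=1,\qquad \gamma_{l+1}=2\gamma_l/\min(\theta,\gamma_l^{-1/w_*}).$$

The function $W$ depends only on the amplitudes, is nondecreasing in each, is homogeneous of degree one, and is at least $\max_j|z_j|$. This gives $W\asymp|z|$ and properties 2 and 3.

Normalize so that $\max_j|z_j|=1$, and let $S$ attain the maximum defining $W$. Since $W\ge1$, we have $|z_j|\ge\gamma_{|S|}^{-1/w_*}$ for $j\in S$. Also $|z_k|<\theta$ for $k\notin S$. Otherwise the term for $S\cup\{k\}$ would be at least $2\gamma_{|S|}>W$.

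The first fact shows that near any $z\ne0$, $W$ is a maximum of finitely many smooth functions. By homogeneity it is Lipschitz. The second shows that a largest amplitude has its index in $S$. Along the truncated flow, the logarithmic derivative of the maximizing term is therefore

$$-\sum_k\Big(\sum_{j\in S}w_j^SH_{jk}\Big)|z_k|^2\le-(c-C\theta^2)\max_j|z_j|^2,$$

with $c,C$ independent of $\theta$. Choose $\theta$ with $C\theta^2<c$. Since $W$ is Lipschitz, the remainder in (2.5) contributes only $O(|z|^4)$ to its Dini derivative. This proves property 1. □

**Theorem 2.5.** *Under the standing hypotheses of this subsection, let $L(x)=W(z)+|y|$. There is a neighborhood of $0$ in which, for every $\delta\in(0,\infty]$, the step* (1.1) *is defined and*

$$L(x_+)\le\big(1-c\tilde\delta^{\,2}-c\nu\tilde\delta L(x)^2\big)L(x),\qquad \tilde\delta=\min(\delta,1). \tag{2.7}$$

*Proof.* By (2.6), $|y|$ is nonincreasing along the flow near $0$. By property 1 and Lipschitz continuity, the Dini derivative of $L$ is at most $-c\nu|z|^3-b|y|/2$. After reducing $c$, this is at most $-c\nu L^3-b|y|/4$. For small $\delta$, the point $\hat x=(\hat z,\hat y)=\Phi_\delta(x)$ thus satisfies

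$$L(\hat x)\le L(x)-c\nu\delta L(x)^3-b\delta|\hat y|/4.$$

By (2.2), $x_+=(I+\delta^2A^2/2)\hat x+o(\delta^2|x|)$. Property 2 gives

$$L(x_+)\le L(\hat x)-c\delta^2|\hat z|+C\delta^2|\hat y|+o(\delta^2|x|).$$

Since $|\hat x|\asymp|x|\asymp L(x)$, these inequalities prove (2.7) for small $x$ and all $\delta$ below some $\delta_1>0$.

For $\delta\ge\delta_1$, the map $(I+\delta A)^{-1}$ rotates each $z_j$ and multiplies its modulus by at most $(1+\delta_1^2\omega_j^2)^{-1/2}$. It multiplies $|y|$ by at most $(1+b\delta_1)^{-1}$. By (2.3) and properties 2 and 3,

$$L(x_+)\le L(x)-c|x|+o(|x|).$$

Shrinking the neighborhood and reducing $c$ completes the proof. □

### 2.3. Following the flow: Initial phase.

The next lemma is the tracking argument of [7, Theorem 2.4], which does not need (1.4). Put $t_n=\sum_{k<n}\delta_k$.

**Lemma 2.6.** *Let $F'$ be locally Lipschitz, let $F(x_0)\neq0$, and let $\Phi_t(x_0)$ exist on $[0,T+1]$. For residual limited timesteps and sufficiently small $\delta_0$,*

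$$\delta_n\le C\delta_0,\qquad |x_n-\Phi_{t_n}(x_0)|\le C\delta_0\qquad\text{whenever }t_n\le T+1.$$

*For SER, $t_n$ reaches $T$ in $O(\delta_0^{-1})$ steps.*

*Proof.* Choose a compact neighborhood of the orbit segment on which $F\ne0$. While the iterates remain there, (1.3) with $k=0$ gives $\delta_n\le C\delta_0$. The local error is $O(\delta_n^2)$, so the global errors satisfy

$$e_{n+1}\le(1+C\delta_n)e_n+C\delta_n^2.$$

The discrete Gronwall inequality gives $e_{n+1}\le C\delta_0$. For small $\delta_0$ this keeps the iterates in the neighborhood. For SER, we also have $\delta_n=\delta_0\|F_0\|/\|F_n\|\ge c\delta_0$ there. □

**Theorem 2.7.** *Let Assumption* 1.1 *hold, and suppose that $m\le1$ or that Assumption* 2.1 *holds. Then SER converges to $0$ for all sufficiently small $\delta_0$. For $0<\tau<1$, it reaches $|x_n|\le\tau$ in at most*

$$C\delta_0^{-2}+C\log(1/\tau)$$

*steps. Under Assumption* 2.1*, $\delta_0^{-2}$ can be replaced by $\delta_0^{-4/3}$. If $\delta_{max}=\infty$, convergence is q-quadratic.*

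*In particular, Assumption* 1.1 *alone suffices for convergence when $d\le3$.*

*Proof.* By Lemma 2.6, after $O(\delta_0^{-1})$ steps the iterates enter a small sublevel set of $L$ on which (2.7) holds. From then on $L_n=L(x_n)$ is nonincreasing and comparable to $\|F_n\|$. Consequently $\|F_k\|\ge c\|F_n\|$ for all $k\le n$. We may assume that no iterate is exactly zero.

If $\delta_{max}<\infty$, induction in (1.2) gives

$$\delta_n\|F_n\|=\min\Big\{\delta_0\|F_0\|,\ \delta_{max}\min_{1\le k\le n}\|F_k\|\Big\}.$$

If $\delta_{max}=\infty$, then $\delta_n\|F_n\|\ge\delta_0\|F_0\|$. In either case,

$$\delta_n\ge c\min(1,\delta_0/L_n). \tag{2.8}$$

While $L_n\ge\delta_0$, (2.7) and (2.8) yield

$$L_{n+1}^2\le L_n^2-c\delta_0^2,\qquad L_{n+1}^{-1}\ge L_n^{-1}+c\nu\delta_0.$$

The first inequality brings $L_n$ below $\delta_0$ in $O(\delta_0^{-2})$ steps. If $\nu=1$, the second brings it below $\delta_0^{1/3}$ in $O(\delta_0^{-4/3})$ steps, and the first then needs only $O(\delta_0^{-4/3})$ more. Once $L_n\le\delta_0$, we have $L_{n+1}\le(1-c)L_n$.

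If $\delta_{max}=\infty$, then $\delta_n^{-1}\le C|x_n|/\delta_0$, and (2.3) gives quadratic convergence. □

Neither exponent can be improved. Consider $z'=iz-|z|^{2k}z$ and put $r=\delta_0^{1/(2k+1)}$. While $|z_n|\ge r$, the SER timesteps are uniformly small, so one step changes $|z_n|$ by a factor $1+o(1)$. In the annulus $r\le|z|\le2r$ we have $\delta_n\asymp r^{2k}$, and (2.2) bounds the relative change by $Cr^{4k}$. Crossing the annulus therefore takes at least $c\delta_0^{-4k/(2k+1)}$ steps. The case $k=1$ satisfies Assumption 2.1, and the exponent tends to $2$ as $k\to\infty$.

## 3. Stagnation.

We say that Ψtc *stalls with exponent $q$* from $x_0$ if the following hold for all sufficiently small $\delta_0$. The constants and the threshold for $\delta_0$ may depend on $x_0$.

1. Every residual limited run satisfies $\delta_n\le C|x_n|^q$ for all $n$.
2. For SER and all sufficiently large $n$,

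$$|x_n|\asymp\delta_0^{1/(q+1)},\qquad \delta_n\asymp\delta_0^{q/(q+1)}. \tag{3.1}$$

By the first statement, a residual limited run can converge to $0$ only if its timesteps tend to zero. By the second, SER does not converge to $0$, although $\inf\delta_n>0$. Thus both alternatives in [7, Theorem 2.3] fail.

### 3.1. A trapping lemma.

The idea is to find a measure $\rho$ of distance to the origin that increases whenever the timestep is too large.

*Assumption* 3.1. There are constants $q>0$, $\kappa\ge1$, $M_0\ge1$, and $m_0\in(0,M_0]$ with the following properties. Put

$$M=2^q(2\kappa^2)^pKM_0. \tag{3.2}$$

There are continuous functions $\rho>0$ and $\sigma\ge0$ on an open set $\mathcal D$, and numbers $r,\theta>0$ with $Mr^q<\bar\delta$, such that on

$$\mathcal C=\{x\in\mathcal D:\rho(x)\le r,\ \sigma(x)\le\theta\}$$

we have $\rho\asymp|x|$ and $\rho/\kappa\le\|F\|\le\kappa\rho$. For $x\in\mathcal C$ and $\delta=\mu\rho(x)^q$ with $0<\mu\le M$, the step is defined, $x_+\in\mathcal D$, and:

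1. $\sigma_+\le\theta$ and $\rho/2\le\rho_+\le2\rho$;
2. $\rho_+\ge\rho$ if $\mu\ge M_0$;
3. $\rho_+\le(1-c\delta\rho^q)\rho$ if $\mu\le m_0$.

Here a subscript $+$ denotes evaluation at $x_+$.

**Lemma 3.1.** *Let $F$ be smooth and let Assumption* 3.1 *hold. If some $\Phi_T(x_0)$, $T\ge0$, lies in $\mathcal D$ with $\rho<r$ and $\sigma<\theta$, then Ψtc stalls with exponent $q$ from $x_0$.*

*Proof.* Lemma 2.6 gives $\delta_n\le C|x_n|^q$ while $t_n<T$. We may therefore assume that there is a first index $n_0$ with $t_{n_0}\ge T$, as is always the case for SER. Write $\rho_n=\rho(x_n)$. For small $\delta_0$, the same lemma gives $x_{n_0}\in\mathcal C$ and $\delta_{n_0}<m_0\rho_{n_0}^q$. We prove by induction that

$$x_n\in\mathcal C,\qquad \delta_n\le M\rho_n^q\qquad(n\ge n_0). \tag{3.3}$$

Assume this through index $n-1$. Property 1 gives $\sigma(x_n)\le\theta$, and gives $\rho_n\le r$ if $\rho_{n-1}\le r/2$. If $\rho_{n-1}>r/2$, then (1.3) with $k=0$ gives $\delta_{n-1}\le C\delta_0\le m_0\rho_{n-1}^q$, and property 3 applies. Thus $x_n\in\mathcal C$.

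Let $k$ be the last index in $[n_0,n-1]$ with $\delta_k<M_0\rho_k^q$. Properties 1 and 2 give $\rho_n\ge\rho_{k+1}\ge\rho_k/2$. By (1.3),

$$\min(\delta_n,\bar\delta)\le KM_0\rho_k^q(2\kappa^2)^p\le M\rho_n^q<\bar\delta.$$

This proves (3.3).

For SER, the threshold $\xi_t$ is never reached. Hence $\delta_n\|F_n\|=h:=\delta_0\|F_0\|$ for all $n$, and (3.3) gives

$$\rho_n^{q+1}\ge h/(\kappa M). \tag{3.4}$$

Put $\rho_*=(\kappa h/m_0)^{1/(q+1)}$. Whenever $\rho_n\ge\rho_*$, property 3 reduces $\rho_n$ by a factor that is bounded away from $1$ for fixed $h$. So $\rho_n$ eventually falls below $\rho_*$. By properties 1 and 3, it never again exceeds $2\rho_*$. This proves (3.1). □

### 3.2. Four dimensions: A cubic example.

Identify $\mathbb R^4$ with $\mathbb C^2$, and define $F$ by

$$-F(z)=Jz+\Lambda N(z)-|z|^2z,\qquad 
J=\begin{pmatrix}i&0\\0&3i\end{pmatrix},\qquad 
N(z)=\begin{pmatrix}\bar z_1^2z_2-|z_2|^2z_1\\ z_1^3-|z_2|^2z_2\end{pmatrix}. \tag{3.5}$$

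The mechanism is as follows. The term $\Lambda N$ drives the two amplitudes together, and near equality it almost conserves $3|z_1|-|z_2|$. Numerical dissipation reduces $|z_2|$ nine times as fast as $|z_1|$, so it increases this combination. When $\Lambda N$ equalizes the amplitudes again, both are larger than before.

**Theorem 3.2.** *There is $\Lambda_0$, depending only on $K$, $p$, and the norm, such that the following hold for $\Lambda\ge\Lambda_0$.*

1. *The origin is globally asymptotically stable for $z'=-F(z)$, and $F'(0)$ is nonsingular.*
2. *Ψtc stalls with exponent $2$ from every initial point with $\operatorname{Im}(\bar z_1^3z_2)\ne0$.*
3. *Let $\tilde F$ be smooth, with $\tilde F(0)=0$, $\tilde F'(0)=F'(0)$, and second and third derivatives at $0$ sufficiently close to those of $F$. Then $0$ is asymptotically stable for $z'=-\tilde F(z)$, and Ψtc stalls with exponent $2$ from every point of an open set whose closure contains $0$.*

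*Proof.* **The flow.** For $z_1\ne0$ write

$$z_1=ue^{i\alpha},\qquad z_2=Ye^{3i\alpha},\qquad u>0,\qquad E=Y-u=E_1+iE_2.$$

The functions $u$ and $E$ are homogeneous of degree one and invariant under $e^{tJ}$. Also $N(e^{tJ}z)=e^{tJ}N(z)$.

Let a dot denote differentiation along the field $N$ alone. Direct substitution gives $\dot\alpha=uE_2$ and $\dot Y=u^3-|Y|^2Y-3iuE_2Y$, together with

$$\dot u=-u\operatorname{Re}(\bar YE),\qquad 
\dot E_1=-|z|^2E_1+3uE_2^2,\qquad 
\dot E_2=-(|Y|^2+3u\operatorname{Re}Y)E_2. \tag{3.6}$$

It follows that

$$E_1\dot E_1+E_2\dot E_2=-|z|^2E_1^2-(|Y|^2+3u^2)E_2^2\le-|z|^2|E|^2,\qquad 
|\dot u|\le\tfrac12|z|^2|E|.$$

Thus

$$U=u+|E|=|z_1|+\big|z_2-z_1^3/|z_1|^2\big|$$

is nonincreasing along $N$. It extends to a Lipschitz function on $\mathbb C^2$ with $U\asymp|z|$. Along the full flow,

$$U(z(t))\le U(z(0))\exp\Big(-\int_0^t|z(s)|^2\,ds\Big). \tag{3.7}$$

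This holds on the invariant plane $z_1=0$ as well, by continuity. Part 1 follows.

Next put $\zeta=Y/u=\zeta_1+i\zeta_2$. In the time variable $s=\Lambda\int u^2\,dt$, the full flow gives

$$\frac{d\zeta_1}{ds}=1-\zeta_1^2+3\zeta_2^2,\qquad \frac{d\zeta_2}{ds}=-4\zeta_1\zeta_2. \tag{3.8}$$

The condition in part 2 says that $u>0$ and $\zeta_2\ne0$. Since $d(|\zeta|^2-1)/ds=-2\zeta_1(|\zeta|^2-1)$, the quantity $(|\zeta|^2-1)^2/\zeta_2$ is conserved. Hence $\zeta$ stays bounded. Moreover $s\to\infty$, because $\log|z|\to-\infty$ while $|(\log|z|)'|\le C|z|^2\le Cu^2$.

The only equilibria of (3.8) are a source at $-1$ and a sink at $1$. Both lie on the invariant real axis, so there is no periodic orbit. The Poincaré–Bendixson theorem gives $\zeta\to1$. Therefore

$$z(t)\to0,\qquad E(t)/u(t)\to0. \tag{3.9}$$

**The trap.** We verify Assumption 3.1 with

$$\rho=u-E_1/2,\qquad \sigma=|E|/\rho,\qquad q=2,\qquad m_0=1,\qquad M_0=2,$$

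and $\mathcal D=\{z_1\ne0,\ \rho>0\}$. For use in part 3, we allow a local change of coordinates as in Lemma 2.1. We also allow an additional term $R(z)$ in the vector field, with $|R(z)|\le\eta|z|^3$ near $0$.

For small $\theta$, on $\mathcal C$ we have $u=\rho(1+O(\theta))$ and $|z|^2=2\rho^2(1+O(\theta))$. Also $\|F\|=(1+o(1))\|Jz\|$ as $r\to0$. We can therefore fix $\kappa$, and then $M$, independently of $\Lambda$. Below, constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $r\to0$ with the other parameters fixed.

Let $\delta=\mu\rho^2$ with $\mu\le M$. Apply (2.2), and integrate the flow in the frame rotating with $e^{tJ}$. This gives

$$e^{-\delta J}z_+=z+\delta(\Lambda N(z)-|z|^2z)+\tfrac12\delta^2J^2z+O\big((\eta+o(1))\delta\rho^3\big). \tag{3.10}$$

By (3.6),

$$\dot E=-u^2(2E_1+4iE_2)+O(\rho|E|^2),\qquad \dot\rho=O(\rho|E|^2).$$

Along the field $J^2z=(-z_1,-9z_2)$, the derivatives of $E$ and $\rho$ are $-8u-9E$ and $3u+9E_1/2$, respectively.

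Both functions are smooth and homogeneous near $\mathcal C$. The increment in (3.10) is at most a constant, depending on $\Lambda$ and $M$, times $\delta\rho^3$. Their second-order Taylor remainders are therefore $o(1)\delta\rho^3$. We obtain

$$\frac{\rho_+}{\rho}=1+\delta\rho^2\Big(\frac32\mu-2+\epsilon\Big),\qquad 
\epsilon=O(M\theta+\Lambda\theta^2+\eta)+o(1). \tag{3.11}$$

For small $\theta$ and $r$, and $\eta\le1$, we likewise obtain

$$|E_+|\le(1-\Lambda\delta\rho^2)|E|+O(M\delta\rho^3).$$

If $|\epsilon|\le1/4$, then $\rho_+\ge(1-3\delta\rho^2)\rho$, and division gives

$$\sigma_+\le(1-\Lambda\delta\rho^2)\sigma+C_1M\delta\rho^2, \tag{3.12}$$

with an absolute constant $C_1$.

Set $\theta=C_1M/\Lambda$. Choose first $\eta$ small, then $\Lambda$ large, and finally $r$ small. Since $M\theta$ and $\Lambda\theta^2$ tend to zero as $\Lambda\to\infty$, this achieves $|\epsilon|\le1/4$. Now (3.12) gives $\sigma_+\le\theta$, and (3.11) gives the other requirements of Assumption 3.1. Part 2 follows from (3.9) and Lemma 3.1.

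**Perturbations.** With frequencies $1$ and $3$, every number $\pm\omega_j\pm\omega_k-\omega_l$ is odd, and so nonzero. A quadratic change of coordinates, tangent to the identity, therefore removes the quadratic terms of $\tilde F$. The resulting cubic terms depend continuously on the second and third derivatives of $\tilde F$ at $0$. If these are close enough to those of $F$, the transformed field is (3.5) plus a term with $|R(z)|\le\eta|z|^3$ near $0$.

By (3.7) and Lipschitz continuity, the Dini derivative of $U$ along this field is at most $-|z|^2U+O(\eta|z|^3)$. For small $\eta$ this proves asymptotic stability. Lemma 3.1 applies to every point of $\mathcal D$ with $\rho<r$ and $\sigma<\theta$, which proves part 3. □

Additional corrector iterations do not help. Near $0$ and for small $\delta$, the step (1.1) differs from the nearby implicit Euler solution by $O(\delta^3|x|^2)$, and so does every later Newton iterate for that solution. Thus (2.2), Lemma 2.6, and Theorem 3.2 hold for any number of correctors, and for implicit Euler itself. In particular, from the initial points in part 2, implicit Euler with a small constant timestep $\delta$ stays at distance at least $c\sqrt\delta$ from the origin.

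### 3.3. Two or more pairs: Arbitrary frequencies.

The resonance in (3.5) keeps the degree low. With a higher degree, any two frequencies will do, including equal ones.

**Theorem 3.3.** *Let $A$ be marginally stable with $m\ge2$, and fix $K$, $p$, and the norm. There is a polynomial $F$ of degree nine, with $F(0)=0$ and $F'(0)=A$, such that $0$ is globally asymptotically stable and Ψtc stalls with exponent $8$ from every point of an open set of full measure.*

*Proof.* In (2.1), order the first two frequencies so that $\omega_1\ge\omega_2$. Collect the coordinates other than $z_1,z_2$ in $w$. The corresponding block $A_w$ of $A$ satisfies $\langle w,A_ww\rangle\ge0$. Put $P=|z_1|^4$, $Q=|z_2|^2$, and

$$G_1=6\Lambda(Q-P)(2P-Q)-P^2,\qquad G_2=G_1+\Lambda(P^2-Q^2).$$

With $g_1=G_1/4$, $g_2=G_2/2$, and $\psi=|z_1|^2+|w|^2$, define $x'=-F(x)$ by

$$z_j'=(i\omega_j+g_j)z_j\quad(j=1,2),\qquad w'=-A_ww-\psi w.$$

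**The flow.** We have $P'=G_1P$, $Q'=G_2Q$, and

$$\big(\log(Q^3/P^2)\big)'=-9\Lambda(Q-P)^2-P^2. \tag{3.13}$$

Define a continuous function $U\asymp P+Q$ by

$$U=\begin{cases}P,&Q\le P,\\ Q^3/P^2,&P\le Q\le2P,\\ 4Q,&Q\ge2P.\end{cases}$$

The logarithmic derivative of each piece is at most $-c(P^2+Q^2)$ on its closed sector. Also $|w|'\le-|w|^3$. Hence $0$ is globally asymptotically stable.

On $\mathcal D=\{z_1z_2\ne0\}$, set

$$v=\log(Q/P),\qquad \rho=(Q^3/P^2)^{1/4},\qquad \sigma=\max(|v|,|w|/\rho).$$

Since $v'=-\Lambda P^2(e^{2v}-1)$, the quantity $|v|$ is nonincreasing. Thus $|G_1|\le CP^2$ along the orbit, and $P\to0$ forces $\int P^2dt=\infty$. It follows that $v\to0$. For large $t$, if $w\neq0$,

$$\big(\log(|w|/\rho)\big)'\le-|z_1|^2+CP^2\le-P^2.$$

So $\rho\to0$ and $\sigma\to0$ along every orbit in $\mathcal D$.

**The trap.** Let $\gamma=4\omega_1^2-3\omega_2^2>0$, and take

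$$q=8,\qquad m_0=1/(2\gamma),\qquad M_0=\max(1,2/\gamma).$$

On $\mathcal C$ we have $|z_1|=\rho(1+O(\theta))$, $|z_2|=O(\rho^2)$, and $|w|\le\theta\rho$. As before, $\kappa$ and $M$ can be fixed independently of $\Lambda$.

Let $\delta=\mu\rho^8$ with $\mu\le M$, and write $(z_j)_+=(1+s_j)z_j$. For $j=1,2$, equation (1.1) becomes

$$s_j=\delta(i\omega_j+g_j)(1+s_j)+\delta\sum_{k=1}^2|z_k|\frac{\partial g_j}{\partial|z_k|}\operatorname{Re}s_k.$$

For fixed $\Lambda$, we have $s_j=O(\delta)$, and the last term is $O(\delta^2\rho^8)$. Therefore

$$\log|1+s_j|^2=2\delta g_j-\delta^2\omega_j^2+o(1)\delta\rho^8\qquad\text{as }r\to0.$$

Together with (3.13), this gives

$$4\log(\rho_+/\rho)=\delta\rho^8\big(\gamma\mu-1+O(\theta+\Lambda\theta^2)+o(1)\big),$$

$$v_+=v+\delta\rho^8\big(-\Lambda(2+O(\theta))v+(2\omega_1^2-\omega_2^2)\mu+o(1)\big).$$

The constants in these last two $O(\cdot)$ terms are independent of $\Lambda$. For small $\theta$ and $r$, the second formula implies

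$$|v_+|\le(1-\Lambda\delta\rho^8)|v|+C_1M\delta\rho^8,$$

where $C_1$ depends only on the frequencies. Set $\theta=C_1M/\Lambda$, take $\Lambda$ large, and then take $r$ small. We obtain $|v_+|\le\theta$ and all the requirements on $\rho_+$ in Assumption 3.1.

Finally, the $w$ component of (1.1) is

$$(I+\delta A_w+\delta\psi I)w_+=\big(1-\delta\psi'(x)(x_+-x)\big)w=(1+O(\delta^2\rho^2))w.$$

Thus $|w_+|\le(1-c\delta\rho^2)|w|$, whereas $\rho_+\ge(1-C\delta\rho^8)\rho$. For small $r$, the ratio $|w|/\rho$ does not increase, so $\sigma_+\le\theta$. Lemma 3.1 now applies to every $x_0\in\mathcal D$. □

Combining Theorems 2.7 and 3.3 gives the following characterization.

**Corollary 3.4.** *For a marginally stable matrix $A$, the following are equivalent.*

1. *For every $F$ and $x_0$ satisfying Assumption* 1.1 *with $F'(0)=A$, SER converges to $0$ for all sufficiently small $\delta_0$.*
2. *$A$ has at most one pair of imaginary eigenvalues, counted with multiplicity.*

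The global bound on $F'$ assumed in [7] makes no difference. Multiply either polynomial example, of degree $k$, by a smooth positive function equal to $1$ near $0$ and to $|x|^{-k}$ for large $|x|$. The Jacobian becomes bounded and Lipschitz continuous. The orbits and the field near $0$ are unchanged, so Lemma 3.1 still applies.

### 3.4. Weak linear damping.

The obstruction also affects linearly stable problems, where it restricts the initial timestep.

**Theorem 3.5.** *Let $F$ and $x_0$ be as in part* 2 *of Theorem* 3.2*, and let $F_\beta(z)=F(z)+\beta z$. There are $\beta_0,\hat\delta,c,C>0$ such that, for $0<\beta\le\beta_0$:*

1. *$F_\beta$ satisfies* (1.4) *in the Euclidean norm, with constant $\beta/2$;*
2. *SER for $F_\beta$ converges to $0$ if $\delta_0\le c\beta^{3/2}$;*
3. *it does not converge to $0$ if $C\beta^{3/2}\le\delta_0\le\hat\delta$.*

*Proof.* Formula (2.2) and Lemma 2.6 hold uniformly for small $\beta$. Inequality (3.7) also holds for $F_\beta$, since $U$ is homogeneous. Constants below are independent of $\beta$.

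On a ball $|z|\le c_1\sqrt\beta$, the symmetric part of $F_\beta'$ is at least $\beta I/2$, and $|F_\beta'(z)z-F_\beta(z)|\le\beta|z|/4$. The first bound proves part 1. With (2.4), the two bounds give

$$|z_+|\le\frac{1+\beta\delta/4}{1+\beta\delta/2}\,|z|. \tag{3.14}$$

By Lemma 2.6, the iterates enter a small fixed sublevel set of $U$. There, (2.2) and (3.7) give $U_+\le(1-c\delta|z|^2)U$ whenever $\delta\le c_2|z|^2$. The SER timesteps satisfy this restriction, and are at least $c\delta_0$, as long as $|z|\ge C_2\delta_0^{1/3}$. So the iterates reach $|z|\le C_2\delta_0^{1/3}$.

If $\delta_0\le c\beta^{3/2}$ with $c$ small, they are then in the ball where (3.14) holds. Their norms decrease from that point on, and the timesteps are bounded below as in (2.8). This proves part 2.

For part 3, choose $T$ so that the orbit for $\beta=0$ has $\rho<r$ and $\sigma<\theta$ at time $T$. This remains true uniformly for small $\beta$. We may also choose $\kappa$ in Theorem 3.2 to serve for all small $\beta$.

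The estimates (3.10)–(3.12) hold with $R(z)=-\beta z$ at each point of $\mathcal C$ where $\beta\le\eta|z|^2/4$. Indeed, the change in the term $\delta^2A^2z/2$ is $O(\delta^2\beta|z|)=o(1)\delta\rho^3$.

In the induction of Lemma 3.1, (3.3), and hence (3.4), is established at $x_n$ before the step from $x_n$ is estimated. If $\delta_0\ge C\beta^{3/2}$ with $C$ large, (3.4) implies $\beta\le\eta|x_n|^2/4$. The induction therefore continues indefinitely, and (3.4) holds for all $n\ge n_0$. □

## 4. Conclusions.

Even a nonsingular, globally asymptotically stable steady state need not be found by SER, however small the initial timestep. The difficulty lies in the midrange phase, where numerical dissipation becomes comparable to the nonlinear decay.

With one neutral oscillation, or with nonresonant oscillations stabilized by cubic terms, the flow and the dissipation share a Lyapunov function. Linear stability is then unnecessary. With two oscillations they can oppose each other, and the residual stops falling before the timestep has become large.

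Several cases remain outside these results. Corollary 3.4 does not treat imaginary eigenvalues with nontrivial Jordan blocks. We have not analyzed inexact linear solves, or the step-based and truncation-error rules in [7]. The counterexamples do show that, from almost every initial point and for small $\delta_0$, a rule must violate (1.3), with the constants for which the example was built, in order to reach the Newton phase.
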